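\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Error Analysis of Time-Varying Model Order Reduction and Its Applications to Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper bounds the number of states needed to approximate a discrete-time linear time-varying system in the induced $\ell^2$ norm. Let $\sigma_i[k]$ be its Hankel singular values at time $k$. For every $\gamma>0$, we prove that there is a model with error at most an absolute constant times $\gamma$ whose order at each time $k$ is at most $\sum_i\min\{1,\sigma_i[k]/\gamma\}$. No slow variation, spectral gap, or monotonicity is assumed, and the constant depends on neither the horizon nor the dimensions. In particular, the error at order $2r$ is bounded by a constant times the largest instantaneous tail $\sum_{i>r}\sigma_i[k]$ divided by $r+1$, which is sharp up to the constant. We apply the theorem to near-optimal reduction by convex relaxation, reduction with finite preview, and reduced order stabilization.
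\end{abstract}

\end{frontmatter}

\section{Introduction}

Reduced models of large systems are often built by tracking a low-dimensional subspace. A basic tool is the \textit{natural power method (NPM)} of \cite{hua},
\begin{align}
U[k+1]=AU[k]\,(U[k]^\top A^\top AU[k])^{-1/2}. \label{eq:npm}
\end{align}
\cite{to} applied it to $A$ and $A^\top$ and used the resulting bases $U$ and $V$ to reduce a linear time-invariant (LTI) system $(A,B,C)$ to
\begin{align}
\big(U^\top AU,\ (V^\top U)^{-1}V^\top B,\ CU\big). \label{eq:twosided}
\end{align}
They proved that stability and minimality are inherited, and tested a low-rank controller on a slowly rotating plant. They left open error bounds, controller synthesis from reduced models, and a rigorous treatment of linear time-varying (LTV) systems.

Behind these questions lies one that concerns every algorithm. How many states must be kept at each time to reproduce an LTV system within a given induced-norm error? The eigenvalues of $A[k]$ cannot tell, because they change under time-varying coordinates. The Hankel singular values $\sigma_i[k]$ are invariant and give a lower bound, but the published upper bounds deteriorate when these values oscillate in time.

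This paper gives an answer in terms of
\begin{align}
d_\gamma[k]:=\sum_{i\ge1}\min\{1,\sigma_i[k]/\gamma\}. \label{eq:dim}
\end{align}
Theorem~\ref{thm:main} states that $d_\gamma[k]$ states at time $k$ suffice for an error of order $\gamma$, simultaneously for all $k$ and however fast the system varies. For the best error $e_r$ at order $r$, it yields
\begin{align*}
e_r&\le c_\star\sup_k\sum_{i>r}\sigma_i[k],\\
e_{2r}&\le\frac{c_\star}{r+1}\sup_k\sum_{i>r}\sigma_i[k],
\end{align*}
with an absolute constant $c_\star$. The first inequality carries the classical sum-of-the-tail bound over to all LTV systems, with the supremum outside the sum. The second gains a factor $r+1$ by doubling the order.

The proof first extracts a dominant part, which is a projection of the form \eqref{eq:twosided} for an auxiliary system. The remainder is then compressed, so that many weak modes share one state.

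Section~\ref{sec:previous} reviews earlier bounds. Section~\ref{sec:main} proves the theorem and its sharpness. Section~\ref{sec:appl} contains three applications, and Section~\ref{sec:conclusion} states what remains open.

\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean, $\ell^2$, and induced norms, $\sigma_i(X)$ for the $i$-th largest singular value, and $\|X\|_*=\sum_i\sigma_i(X)$. Singular values beyond the rank are zero. Symmetric matrices are ordered by semidefiniteness. Signals are real, finite-dimensional, and indexed by $k\ge0$. All operators are bounded on $\ell^2$.

An operator $G$ is \textit{causal} if its blocks satisfy $G_{kl}=0$ for $k<l$. Its Hankel operator $H_k(G)$ maps the inputs before time $k$ to the outputs from time $k$ on. The \textit{order} of $G$ at time $k$ is $\rank H_k(G)$, and $\sigma_i[k]:=\sigma_i(H_k(G))$. For a sequence of integers $r[k]\ge0$, $e_r(G)$ is the infimum of $\|G-\hat G\|$ over causal $\hat G$ of order at most $r[k]$ at every $k$. A \textit{stable system} is
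\begin{align}
\begin{aligned}
x[k+1]&=A[k]x[k]+B[k]u[k],\quad x[0]=0,\\
y[k]&=C[k]x[k]+D[k]u[k],
\end{aligned}\label{eq:ltv}
\end{align}
with bounded coefficients and uniformly exponentially stable $A[k]$. Its state dimension may depend on $k$.

\section{Previous Work}\label{sec:previous}

The benchmark for LTI systems is the following bound.

\begin{prop}[\cite{enns,glover}]
Balanced truncation of a stable LTI system to order $r$, with $\sigma_r>\sigma_{r+1}$, has error at most $2\sum_{i>r}\sigma_i$.
\end{prop}

Balancing was extended to LTV systems by \cite{ssv}. \cite{lb} and \cite{sr} proved induced-norm bounds that take the above form when the truncated values are constant or monotone in time. In general, their bounds accumulate contributions from the oscillations of these values and can diverge with the horizon. \cite{dv} extended the theorem of \cite{aak} to LTV systems. Their approximant has the least possible order at each time, but its error is controlled in the weaker Hankel norm $\sup_k\|H_k(\cdot)\|$.

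For the continuous-time counterpart of \eqref{eq:npm}, \cite{ohkia} studies tracking under structured time variation, and \cite{ohkib} analyzes the LTI transfer error. For the related class of hierarchically semiseparable matrices, \cite{amsel} obtain Frobenius-norm quasi-optimality with a factor that grows with the matrix size.

The closest precedent for the factor $1/(r+1)$ is the rational approximation theorem of \cite{pek}. Combined with the nuclearity criterion in \cite{peller}, it gives $e_r=O(r^{-1}\sum_i\sigma_i)$ for scalar LTI systems. That argument uses transfer functions, which LTV systems lack.

We will construct reduced models as operators. The next fact converts them to state-space form. Its first part is standard realization theory \citep{dv}.

\begin{prop}\label{prop:real}
A causal operator $\hat G$ has a realization with state dimension $\rank H_k(\hat G)$ in which $\|[\hat A[k],\hat B[k]]\|\le1$ and $\|[\hat C[k],\hat D[k]]\|\le\|\hat G\|$. If $G$ is a stable system and $\eta>0$, some stable system with the same state dimensions and feedthrough as this realization lies within $\|G-\hat G\|+\eta$ of $G$.
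\end{prop}

\begin{pf}
Take as the state the orthogonal projection of the past input onto $(\ker H_k(\hat G))^\perp$. The kernels increase with $k$, so the next state is an orthogonal projection of the present state and input. This gives the realization.

Replacing $(\hat A,\hat B)$ by $(\rho\hat A,\rho\hat B)$ with $0<\rho<1$ makes it stable and multiplies block $(k,l)$ by $\rho^{k-l}$. This map $X\mapsto X_\rho$ is the Poisson average of the conjugations by $\mathrm{diag}(e^{\mathrm{i}\omega k})$, so it is contractive. Hence $\|G-\hat G_\rho\|\le\|G-G_\rho\|+\|G-\hat G\|$. The blocks of $G$ decay exponentially, so $\|G-G_\rho\|\to0$ as $\rho\to1$.
\end{pf}

\section{Error Analysis for LTV Systems}\label{sec:main}

We first work on a finite sequence of \textit{steps} $1,\dots,T$. Each step carries either one scalar input or one scalar output. An \textit{array} $M$ is a matrix with rows indexed by the output steps and columns by the input steps. When convenient, we pad it with zeros to size $T\times T$. Write $M=M_++M_-$ for its strictly lower and upper triangular parts. We call $M$ causal if $M=M_+$ and anticausal if $M=M_-$.

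For a \textit{cut} $t\in\{0,\dots,T\}$, let $H_t(M)$ be the block with rows $>t$ and columns $\le t$. Let $H_t^-(M)$ be the block with rows $\le t$ and columns $>t$.

\subsection{Extraction of the Dominant Part}

The first two assertions below are the time-varying Hankel-norm theorem of \cite{dv}. The third is a time-varying form of an estimate of \cite{glover}. We give a direct proof of all three.

\begin{lem}\label{lem:split}
Let $M$ be a causal array and $\gamma>0$. Let $N_t$ be the number of singular values of $H_t(M)$ that exceed $\gamma$. There is an array $K$ such that, for all $t$ and $i\ge1$,
\begin{gather*}
\|M-K\|\le\gamma,\qquad \rank H_t(K)\le N_t,\\
\sigma_i(H_t^-(K))\le\sigma_{N_t+i}(H_t(M)).
\end{gather*}
\end{lem}

\begin{pf}
\textit{Regularization.} Choose $\gamma'>\gamma$ such that no $H_t(M)$ has a singular value in $(\gamma,\gamma']$, and rescale so that $\gamma'=1$. Factor $M_{st}=c_s^\top b_t$ with vectors in some $\mathbb R^n$. Set $b_t=0$ at output steps and $c_t=0$ at input steps. Then $y=Mu$ is generated by
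\begin{align*}
x_t=x_{t-1}+b_tu_t,\quad x_0=0,\quad y_t=c_t^\top x_t.
\end{align*}
For $\epsilon>0$, define
\begin{align*}
P_t=\epsilon I+\sum_{s\le t}b_sb_s^\top,\qquad
Q_t=\epsilon I+\sum_{s>t}c_sc_s^\top.
\end{align*}
At a cut $t$, let $\varsigma_1\ge\dots\ge\varsigma_n$ be the square roots of the eigenvalues of $P_tQ_t$, and let $\varsigma_j=0$ for $j>n$. They tend to the singular values of $H_t(M)$ as $\epsilon\to0$. For small $\epsilon$, none equals $1$ and exactly $N_t$ exceed $1$. It suffices to prove the lemma with error $1$ and with $\varsigma_{N_t+i}$ in the last inequality. Indeed, the arrays $K$ stay bounded, and the inequalities pass to limit points as $\epsilon\to0$ and then $\gamma'\to\gamma$.

The matrices $R_t=P_t-Q_t^{-1}$ and $S_t=Q_t-P_t^{-1}$ are nonsingular and have $N_t$ positive eigenvalues. Define
\begin{align*}
p_t(z)=z^\top R_t^{-1}z,\qquad q_t(z)=(Q_tz)^\top S_t^{-1}(Q_tz).
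\end{align*}
In balanced coordinates, where $P_t=Q_t=\mathrm{diag}(\varsigma_j)$,
\begin{align}
p_t(z)=\sum_j\frac{\varsigma_jz_{(j)}^2}{\varsigma_j^2-1},\qquad
q_t(z)=\sum_j\frac{\varsigma_j^3z_{(j)}^2}{\varsigma_j^2-1}. \label{eq:pq}
\end{align}
In particular, $q_t(z)=p_t(z)+z^\top Q_tz$.

\textit{A boundary value problem.} At an input step, we have $R_t=R_{t-1}+b_tb_t^\top$, and we put $\alpha_t=1+b_t^\top R_{t-1}^{-1}b_t$. At an output step, we have $S_{t-1}=S_t+c_tc_t^\top$, and we put $\alpha_t=1+c_t^\top S_t^{-1}c_t$. Call step $t$ a \textit{crossing} if $N_t\ne N_{t-1}$. Since $\alpha_t$ is the ratio of the two determinants, it is negative at crossings and positive otherwise. An input crossing raises $N_t$ by one, and an output crossing lowers it by one. As $N_0=N_T=0$, the two kinds are equally numerous.

Given $u$, we seek vectors $z_0,\dots,z_T$ and outputs $\hat y_t$ with $z_T=0$ and
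\begin{align}
\begin{aligned}
z_t&=z_{t-1}+b_tu_t&&\text{(input steps)},\\
Q_{t-1}z_{t-1}&=Q_tz_t+c_t\hat y_t&&\text{(output steps)}.
\end{aligned}\label{eq:bvp}
\end{align}
Put $v_t=u_t-b_t^\top R_{t-1}^{-1}z_{t-1}$ at input steps and $v_t=\hat y_t-c_t^\top S_t^{-1}Q_tz_t$ at output steps. We also require $v_t=0$ at crossing input steps and at non-crossing output steps. By the count above, this linear system is square. Moreover, $\omega_t:=v_t^2/|\alpha_t|$ equals $v_t^2/\alpha_t$ at input steps and $-v_t^2/\alpha_t$ at output steps.

For nonsingular symmetric $X$ and $X+aa^\top$, the Sherman--Morrison formula gives
\begin{align}
&(z+aw)^\top(X+aa^\top)^{-1}(z+aw)-z^\top X^{-1}z\nonumber\\
&\qquad=w^2-\frac{(w-a^\top X^{-1}z)^2}{1+a^\top X^{-1}a}. \label{eq:sm}
\end{align}
Abbreviate $p_t=p_t(z_t)$ and $q_t=q_t(z_t)$. Taking $X=R_{t-1}$ and $X=S_t$, respectively, we obtain
\begin{align}
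\begin{aligned}
p_t-p_{t-1}&=u_t^2-\omega_t&&\text{(input steps)},\\
q_t-q_{t-1}&=-\hat y_t^2-\omega_t&&\text{(output steps)}.
\end{aligned}\label{eq:incr}
\end{align}
Consider the storage function
\begin{align*}
\mathcal E_t&=(x_t-z_t)^\top Q_t(x_t-z_t)+p_t\\
&=x_t^\top Q_tx_t-2x_t^\top Q_tz_t+q_t.
\end{align*}
By the first expression, its increment at an input step is $u_t^2-\omega_t$. By the second, its increment at an output step is $-(y_t-\hat y_t)^2-\omega_t$. Since $\mathcal E_0=q_0\le0$ and $\mathcal E_T\ge0$, every solution satisfies $\|y-\hat y\|\le\|u\|$.

If $u=0$, this gives $\hat y=0$, and then $z=0$ by \eqref{eq:bvp} and $z_T=0$. The square system is therefore uniquely solvable. It defines an array $K:u\mapsto\hat y$ with $\|M-K\|\le1$.

\textit{Hankel blocks.} We add two facts to \eqref{eq:incr}. At an input step with $u_t=0$, both $z$ and $Q$ are unchanged, so $q_t\le q_{t-1}$. At an output step, \eqref{eq:sm} with $X=Q_t$ gives
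\begin{align*}
(q_{t-1}-p_{t-1})-(q_t-p_t)\le\hat y_t^2,
\end{align*}
so $p_t\le p_{t-1}$.

Let $u$ vanish after the cut $t$. Since $q_T=0$, we get $\sum_{s>t}\hat y_s^2\le q_t$. If the first $N_t$ balanced coordinates of $z_t$ vanish, then $q_t\le0$ by \eqref{eq:pq}. These are $N_t$ linear conditions on $u$, so $\rank H_t(K)\le N_t$.

Now let $u$ vanish up to the cut $t$. Since $q_0\le0$ and $p_T=0$,
\begin{align*}
\sum_{s\le t}\hat y_s^2\le-q_t,\qquad -p_t\le\|u\|^2.
\end{align*}
Put $\bar\varsigma=\varsigma_{N_t+i}<1$. By \eqref{eq:pq}, the $j$-th coefficient of $\bar\varsigma^2p_t-q_t$ is $\varsigma_j(\bar\varsigma^2-\varsigma_j^2)/(\varsigma_j^2-1)$. It is nonpositive unless $N_t<j<N_t+i$. Thus $-q_t\le-\bar\varsigma^2p_t\le\bar\varsigma^2\|u\|^2$ under at most $i-1$ linear conditions on $u$. The min-max principle gives $\sigma_i(H_t^-(K))\le\bar\varsigma$.
\end{pf}

If $\gamma\ge\max_t\|H_t(M)\|$, then all $N_t$ vanish and $K$ is anticausal. Reversing time gives the following form of the distance formula of \cite{arveson}, with control of the order.

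\begin{cor}\label{cor:reflect}
If $M$ is anticausal and $\|H_t^-(M)\|\le\gamma$ for all $t$, there is a causal array $M'$ with $\|M-M'\|\le\gamma$ and $\rank H_t(M')\le\rank H_t^-(M)$ for all $t$.
\end{cor}

\begin{rem}
Between crossings, the regularized model $K_+$ is a two-sided NPM projection. There, \eqref{eq:bvp} reads $z_t=\tilde A_tz_{t-1}+b_tu_t$, with $\tilde A_t=I$ at input steps and $\tilde A_t=R_tR_{t-1}^{-1}$ at output steps. Let $\mathcal U_t$ and $\mathcal W_t$ consist of the values $z_t$ of unforced solutions on $[t,T]$ and on $[0,t]$, respectively. Unique solvability, applied to a jump of $z$ at $t$, gives $\mathbb R^n=\mathcal U_t\oplus\mathcal W_t$. Orthonormal bases $U_t$ of $\mathcal U_t$ and $V_t$ of $\mathcal W_t^\perp$ can be propagated by \eqref{eq:npm}, backward with $\tilde A_t^{-1}$ and forward with $\tilde A_t^{-\top}$. A unit impulse at step $t$ produces the state $U_t(V_t^\top U_t)^{-1}V_t^\top b_t$, as in \eqref{eq:twosided}.
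\end{rem}

\subsection{Compression of the Remainder}

The remainder $K_-$ has small Hankel blocks, but its norm may be large. We compress it by first splitting it into pieces with nested supports.

A family of intervals of steps is \textit{laminar} if any two members are disjoint or nested. An interval $J$ \textit{spans} the cut $t$, written $t\prec J$, if it contains both $t$ and $t+1$.

\begin{lem}\label{lem:decomp}
Let $M$ be a strictly lower triangular $T\times T$ matrix and $\eta>0$. There are laminar families $\mathcal T_0,\mathcal T_1$ and matrices $M_{a,J}$, supported in $J\times J$ for $J\in\mathcal T_a$, that sum to $M$ and satisfy
\begin{align}
\sum_{a=0}^1\ \sum_{J\in\mathcal T_a,\ t\prec J}\|M_{a,J}\|_*
\le56\|H_t(M)\|_*+\eta \label{eq:load}
\end{align}
at every cut $t$.
\end{lem}

The proof uses a Whitney decomposition, as in the theory of nuclear Hankel operators \citep{peller}, and the shifted-grid device of harmonic analysis. These give \eqref{eq:load} only on average, but they do so for every spacing of the steps. A fixed-point argument of the kind used for price equilibria then finds one spacing that works at all cuts.

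\begin{pf}
Assume $T\ge2$ and put $h_t=\|H_t(M)\|_*$. Let $\mu_1,\dots,\mu_{T-1}$ be positive with sum $1$. Place step $s$ at the point $\theta_s=\mu_1+\dots+\mu_{s-1}$.

\textit{Decomposition.} For $\nu=(g,i)\in3^{\mathbb Z}\times\mathbb Z$, put $j=\lfloor i/3\rfloor$ and
\begin{gather*}
X_\nu=g\,[i,i+1),\qquad Y_\nu=g\,[i+2,3j+6),\\
W_\nu=3g\,[j,j+2)\supset X_\nu\cup Y_\nu.
\end{gather*}
The rectangles $Y_\nu\times X_\nu$ partition $\{(\theta',\theta):\theta'>\theta\}$. To see this, fix $\theta$ and let $\beta(g)=g(\lfloor\theta/g\rfloor+2)\in(\theta+g,\theta+2g]$. At each scale $g$, exactly one $X_\nu$ contains $\theta$, and then $Y_\nu=[\beta(g),\beta(3g))$. These intervals partition $(\theta,\infty)$.

Let $M_\nu$ keep the entries $M_{ss'}$ with $(\theta_s,\theta_{s'})\in Y_\nu\times X_\nu$. Then $M=\sum_\nu M_\nu$, and $M_\nu$ is supported in $J_\nu\times J_\nu$, where $J_\nu=\{s:\theta_s\in W_\nu\}$.

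For fixed $g$ and fixed parity of $j$, the intervals $3g[j,j+2)$ partition $\mathbb R$. Multiplication by $3$ preserves parity, so these partitions refine one another as $g$ decreases. Sorting the $J_\nu$ by the parity of $j$ therefore gives two laminar families. Within each family, we add up the pieces that have the same $J_\nu$.

\textit{A continuous majorant.} For $E\in\{X_\nu,Y_\nu,W_\nu\}$, let
\begin{align*}
\phi_E(\theta)=\max\{0,\,1-9\,\mathrm{dist}(\theta,E)/g\},
\end{align*}
and define
\begin{align*}
w_\nu&=\big\|\big[\phi_{Y_\nu}(\theta_s)M_{ss'}\phi_{X_\nu}(\theta_{s'})\big]_{s,s'}\big\|_*,\\
f_t(\mu)&=\sum_\nu w_\nu\,\phi_{W_\nu}(\theta_t)\,\phi_{W_\nu}(\theta_{t+1}).
\end{align*}
Since $\|M_\nu\|_*\le w_\nu$, the left side of \eqref{eq:load} is at most $f_t(\mu)$. If $w_\nu\ne0$, two steps lie within $g/9$ of $W_\nu$ at a mutual distance between $7g/9$ and $7g$. On a set where all $\mu_t$ are bounded away from zero, only finitely many $\nu$ can therefore contribute. Hence $f_t$ is continuous there.

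\textit{The average bound.} We claim that
\begin{align}
\sum_t\mu_tf_t(\mu)\le56\sum_t\mu_th_t. \label{eq:avg}
\end{align}
The support of $\phi_{W_\nu}$ has length $56g/9$, and $Z_\nu=g\,(i+\frac43,i+\frac53)$ has length $g/3$. Thus
\begin{align*}
\sum_t\mu_tf_t(\mu)\le\sum_\nu\frac{56g}{9}w_\nu
=\frac{56}{3}\int\sum_{\nu:\,\zeta\in Z_\nu}w_\nu\,d\zeta.
\end{align*}
Fix $\zeta$. Each scale has at most one $\nu$ with $\zeta\in Z_\nu$. The rows that contribute to this $w_\nu$ lie to the right of $\zeta$, and the columns lie to the left. All lie at distances in $(2g/9,6g)$ from $\zeta$. In particular, the integrand vanishes outside $[0,1]$.

Let $\theta_t<\zeta<\theta_{t+1}$. Since $6g=27\cdot2g/9$, scales that differ by a power of $27$ use disjoint rows and disjoint columns of $H_t(M)$. The nuclear norms of such blocks sum to at most $h_t$. There are three classes of scales, so the integrand is at most $3h_t$. This proves \eqref{eq:avg}.

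\textit{Choice of the spacing.} Fix $\epsilon\in(0,1)$. For $\pi$ in the probability simplex of $\mathbb R^{T-1}$, set
\begin{align*}
\mu_t=(1-\epsilon)\pi_t+\frac{\epsilon}{T-1},\qquad
\xi_t(\pi)=f_t(\mu)-56h_t.
\end{align*}
Map $\pi$ to the Euclidean projection of $\pi+\xi(\pi)$ onto the simplex. By Brouwer's theorem, this map has a fixed point. At that point, $\sum_t\pi_t\xi_t=\max_t\xi_t$. Using \eqref{eq:avg} and $\xi_t\ge-56h_t$, we get
\begin{align*}
(1-\epsilon)\max_t\xi_t
&=\sum_t\mu_t\xi_t-\frac{\epsilon}{T-1}\sum_t\xi_t\\
&\le56\,\epsilon\max_th_t.
\end{align*}
For small $\epsilon$, this gives \eqref{eq:load}.
\end{pf}

The next lemma converts nuclear norm into rank along every chain of a laminar family. The error does not grow with the depth of the family. As in Frequent Directions \citep{fd}, the accounting rests on a trace that drops by a fixed amount at each deletion.

\begin{lem}\label{lem:compress}
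Let $\mathcal T$ be laminar, let $M_J$ be supported in $J\times J$ for $J\in\mathcal T$, and let $\delta>0$. There are matrices $\Phi_J$ supported in $J\times J$ such that $\|\sum_J(M_J-\Phi_J)\|\le\delta$ and, at every cut $t$,
\begin{align*}
\sum_{J:\,t\prec J}\rank\Phi_J\le\frac{10}{\delta}\sum_{J:\,t\prec J}\|M_J\|_*.
\end{align*}
\end{lem}

\begin{pf}
Rescale so that $\delta=1$. Say that $E$ is \textit{dominated} by the pair $\Lambda_a$, $a=1,2$, if
\begin{align*}
2y^\top Eu\le y^\top\Lambda_1y+u^\top\Lambda_2u\quad\text{for all }y,u.
\end{align*}
We prove the following claim by induction on $J\in\mathcal T$, starting from the minimal members.

\textit{Claim.} For any $\Omega_1,\Omega_2\ge0$ on $\mathbb R^J$, the matrices $\Phi_{J'}$ with $J'\subseteq J$ can be chosen so that $E=\sum_{J'\subseteq J}(M_{J'}-\Phi_{J'})$ is dominated by the pair $(I+\Omega_a)^{-1}$, and
\begin{align}
\sum_{J''\subseteq J'\subseteq J}\big(\rank\Phi_{J'}-10\|M_{J'}\|_*\big)\le\sum_a\tr\Omega_a \label{eq:chain}
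\end{align}
for every member $J''\subseteq J$.

The lemma follows by taking $\Omega_a=0$ at the maximal members. These are disjoint, and domination by $(I,I)$ means $\|E\|\le1$. The members that span a given cut form a chain as in \eqref{eq:chain}.

\textit{Step 1.} Let $\Pi_a$ be the spectral projector of $\Omega_a$ for the eigenvalues in $[0,1]$, and put $\Omega_a'=\Pi_a\Omega_a$. Then
\begin{align}
\rank(I-\Pi_a)\le\tr\Omega_a-\tr\Omega_a'. \label{eq:drop}
\end{align}
Split $M_J=M'+M''$ by the singular value decomposition, with the singular values above $1/10$ in $M''$. Then $\rank M''\le10\|M''\|_*$. Also, $M'$ is dominated by
\begin{align*}
\Gamma_1=(M'M'^\top)^{1/2},\qquad\Gamma_2=(M'^\top M')^{1/2}.
\end{align*}
Put $\Lambda_a=(I+\Omega_a')^{-1}-\Gamma_a$, so that $\frac25I\le\Lambda_a\le I$. Let $\Omega_a''=\Lambda_a^{-1}-I\ge0$. The identity $\Omega_a''-\Omega_a'=\Lambda_a^{-1}\Gamma_a(I+\Omega_a')$ gives
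\begin{align}
\tr\Omega_a''\le\tr\Omega_a'+5\|M'\|_*. \label{eq:rise}
\end{align}

\textit{Step 2.} Partition $J$ into the maximal members $J_1,\dots,J_m$ of $\mathcal T$ properly contained in it and a leftover set $J_0$. For a minimal member, $m=0$. Given $v\in\mathbb R^J$, let $\hat v_j$ be its normalized restriction to $J_j$, or zero if that restriction vanishes. The Cauchy--Schwarz inequality gives
\begin{align*}
vv^\top\le\bigoplus_{j=0}^m\|v\|^2\,\hat v_j\hat v_j^\top.
\end{align*}
Apply this to each term in a spectral decomposition of $\Omega_a''$. We obtain $\Omega_{a,j}\ge0$ on $\mathbb R^{J_j}$ with
\begin{align*}
\Omega_a''\le\bigoplus_j\Omega_{a,j},\qquad\tr\Omega_{a,j}\le\tr\Omega_a''.
\end{align*}
For $j\ge1$, apply the claim to $J_j$ and $\Omega_{a,j}$, and call the resulting error $E_j$. Put $E_0=0$. Since $\bigoplus_j(I+\Omega_{a,j})^{-1}\le\Lambda_a$, the matrix $E'=M'+\bigoplus_jE_j$ is dominated by the pair $(I+\Omega_a')^{-1}$.

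\textit{Step 3.} Define
\begin{align*}
\Phi_J=M''+(I-\Pi_1)E'+\Pi_1E'(I-\Pi_2).
\end{align*}
Then $E=\Pi_1E'\Pi_2$, which is dominated by
\begin{align*}
\Pi_a(I+\Omega_a')^{-1}\Pi_a\le(I+\Omega_a)^{-1}.
\end{align*}
By \eqref{eq:drop} and \eqref{eq:rise},
\begin{align*}
\rank\Phi_J+\sum_a\tr\Omega_a''\le10\|M_J\|_*+\sum_a\tr\Omega_a.
\end{align*}
This gives \eqref{eq:chain} for $J''=J$. For $J''\subseteq J_j$, add the inequality \eqref{eq:chain} for $J_j$ and use $\tr\Omega_{a,j}\le\tr\Omega_a''$.
\end{pf}

\subsection{Error Bound}

The three lemmas lead to the main result. Put $c_\star=4500$. We have not tried to minimize this number.

\begin{thm}\label{thm:main}
Let $G$ be a causal operator and $\gamma>0$. There is a causal operator $\hat G$ with the same feedthrough such that
\begin{align*}
\|G-\hat G\|<c_\star\gamma,\qquad
\rank H_k(\hat G)\le d_\gamma[k]\quad\forall k.
\end{align*}
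If $G$ is a stable system, $\hat G$ can be taken to be a stable system with at most $d_\gamma[k]$ states at time $k$.
\end{thm}

Thus a singular value above $\gamma$ costs one state, and a smaller value $\sigma$ costs the fraction $\sigma/\gamma$ of a state. The cost is paid only at the times when that value is present.

\begin{pf}
Restrict $G$ to the times $0,\dots,N-1$ and remove its feedthrough. At each time, list the scalar outputs first and then the scalar inputs. This gives a causal array $M$. Let $K$ and $N_t$ be as in Lemma~\ref{lem:split}, and put $\tau_t=\sum_{i>N_t}\sigma_i(H_t(M))$. Then
\begin{align*}
\|H_t^-(K_-)\|\le\gamma,\qquad\|H_t^-(K_-)\|_*\le\tau_t.
\end{align*}

Apply Lemma~\ref{lem:decomp} to $K_-^\top$, and Lemma~\ref{lem:compress} with $\delta=1120\gamma$ to each of the two families. Add all the matrices $\Phi_J$, transpose, and keep the output rows and input columns. The result is an array $\Phi$ with $\|K_--\Phi\|\le2\delta$.

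Only intervals that span $t$ contribute to $H_t(\Phi)$ or $H_t^-(\Phi)$. Both ranks are therefore at most $10(56\tau_t+\eta)/\delta$. Ranks are integers and there are finitely many cuts, so a small enough $\eta$ gives
\begin{align*}
\rank H_t(\Phi),\ \rank H_t^-(\Phi)\le\tau_t/(2\gamma).
\end{align*}
Moreover, $\|H_t^-(\Phi)\|\le\gamma+2\delta$. Corollary~\ref{cor:reflect} provides a causal array $\Psi$ with
\begin{align*}
\|\Phi_--\Psi\|\le\gamma+2\delta,\qquad\rank H_t(\Psi)\le\tau_t/(2\gamma).
\end{align*}

Define the causal array $\hat M=K_++\Phi_++\Psi$. The error
\begin{align*}
M-\hat M=(M-K)+(K_--\Phi)+(\Phi_--\Psi)
\end{align*}
has norm at most $2\gamma+4\delta=4482\gamma$, and
\begin{align*}
\rank H_t(\hat M)&\le N_t+\tau_t/\gamma\\
&=\sum_i\min\{1,\sigma_i(H_t(M))/\gamma\}.
\end{align*}
At the cut just before time $k$, the block $H_t(M)$ is a submatrix of $H_k(G)$. The last sum is then at most $d_\gamma[k]$. Since outputs precede inputs at each time, $\hat M$ has no feedthrough.

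Extend $\hat M$ by zero and let $N\to\infty$. The norms stay bounded, so a subsequence converges entrywise. Upper bounds on norms and ranks persist under entrywise limits. Restoring the feedthrough gives $\hat G$. The last assertion follows from Proposition~\ref{prop:real}, because $4482<c_\star$.
\end{pf}

\begin{cor}\label{cor:tail}
For every causal $G$ and all orders $r[k]$,
\begin{align*}
\sup_k\sigma_{r[k]+1}[k]&\le e_r(G)\\
&\le c_\star\sup_k\min_{0\le\ell\le r[k]}
\frac{\sum_{i>\ell}\sigma_i[k]}{r[k]-\ell+1}.
\end{align*}
\end{cor}

\begin{pf}
The lower bound follows from $\|G-\hat G\|\ge\|H_k(G)-H_k(\hat G)\|$. Let $\gamma$ exceed the supremum on the right. For each $k$, the minimizing $\ell$ gives
\begin{align*}
d_\gamma[k]\le\ell+\gamma^{-1}\sum_{i>\ell}\sigma_i[k]<r[k]+1.
\end{align*}
The model of Theorem~\ref{thm:main} thus has order at most $r[k]$.
\end{pf}

The two inequalities in the introduction are the cases $r[k]=r$ and $r[k]=2r$, both with $\ell=r$. Together with the lower bound, the second shows that for every $\alpha>1$,
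\begin{align*}
e_r(G)=O(r^{-\alpha})\iff\sup_k\sigma_r[k]=O(r^{-\alpha}).
\end{align*}
A sum-of-the-tail bound would give only $O(r^{1-\alpha})$.

\subsection{Sharpness}

For each choice of $\ell$, $r$, and the full order, the upper bound in Corollary~\ref{cor:tail} is attained up to an absolute factor. The example has widely separated poles, as in \cite{glover}. The lower bound holds against all time-varying approximants.

\begin{prop}
For all integers $0\le\ell\le r<\ell+d$, there is a stable system $G$ with $\ell+d$ states such that
\begin{align*}
e_r(G)\ge\frac{1}{10c_\star}\sup_k\frac{\sum_{i>\ell}\sigma_i[k]}{r-\ell+1}>0.
\end{align*}
\end{prop}

\begin{pf}
Let $G_0$ have the transfer function
\begin{align*}
g_0(z)=\sum_{j=1}^d\frac{1-a_j^2}{z-a_j},\qquad a_j=1-\epsilon^j.
\end{align*}
In the symmetric diagonal realization, both stationary Gramians have entries $\sqrt{(1-a_i^2)(1-a_j^2)}/(1-a_ia_j)$. They tend to $I$ as $\epsilon\to0$. Fix $\epsilon$ so that the $d$ stationary Hankel singular values lie in $[1/2,2]$. The singular values of $H_k(G_0)$ increase to these values as $k\to\infty$.

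Consider the unit signals $u_\pm[k]=(\pm1)^k/\sqrt N$ for $0\le k<N$. Every memoryless gain $D$ satisfies $u_+^\top Du_+=u_-^\top Du_-$, whereas
\begin{align*}
u_+^\top G_0u_+-u_-^\top G_0u_-\to g_0(1)-g_0(-1)=2d.
\end{align*}
Hence $e_0(G_0)\ge d$.

Let $G$ be the direct sum of $\beta z^{-1}I_\ell$ and $G_0$, where $\beta>d+2$ is so large that $c_\star\ell d^2/(\beta-d)\le1/2$. Its tail beyond $\ell$ is at most $2d$. Let $\hat G$ have order at most $r$ and error $e$. Then $e\ge\sup_k\sigma_{r+1}[k]\ge1/2$. It suffices to show $d\le5c_\star(r-\ell+1)e$, so we may assume $e\le d$.

Let $\hat G_0$ be the channel of $\hat G$ corresponding to $G_0$. For $k\ge1$, the operator $H_k(\hat G)$ has a submatrix
\begin{align*}
\begin{bmatrix}X&Y\\Y'&H_k(\hat G_0)\end{bmatrix},\qquad
\|X-\beta I_\ell\|,\ \|Y\|,\ \|Y'\|\le e.
\end{align*}
Its Schur complement $H_k(\hat G_0)-Y'X^{-1}Y$ has rank at most $r-\ell$. The singular values of $H_k(\hat G_0)$ are therefore at most $d^2/(\beta-d)$ beyond index $r-\ell$. They vanish beyond index $r$, and all are at most $e+2\le5e$. Corollary~\ref{cor:tail} at order zero gives
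\begin{align*}
e_0(\hat G_0)\le5c_\star(r-\ell)e+1/2.
\end{align*}
Consequently, $d\le e+e_0(\hat G_0)\le5c_\star(r-\ell+1)e$.
\end{pf}

\section{Applications to Control Problems}\label{sec:appl}

\subsection{Near-Optimal Reduction by Convex Relaxation}

Corollary~\ref{cor:tail} is sharp in the worst case. Theorem~\ref{thm:main} also locates the optimal error of each individual system, by giving a guarantee for a nuclear norm relaxation in the spirit of \cite{fhb}.

Let $H_k^{(r)}$ be a singular value truncation of $H_k(G)$ to rank $r[k]$. Let $\kappa_r(G)$ be the infimum of $\kappa$ over causal operators $Z$ subject to
\begin{align*}
\|G-Z\|\le\kappa,\qquad
\|H_k(Z)-H_k^{(r)}\|_*\le4r[k]\kappa\quad\forall k.
\end{align*}
These constraints are convex in $(Z,\kappa)$. On a finite horizon, they define a semidefinite program.

\begin{prop}
Let $\epsilon>0$ and $r'[k]=\lfloor(1+4c_\star/\epsilon)r[k]\rfloor$. Every causal $G$ satisfies
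\begin{align*}
(1+\epsilon)^{-1}e_{r'}(G)\le\kappa_r(G)\le e_r(G).
\end{align*}
\end{prop}

\begin{pf}
Suppose $\hat G$ has order at most $r[k]$ and error $e$. Then $H_k(\hat G)-H_k^{(r)}$ has rank at most $2r[k]$ and norm at most $e+\sigma_{r[k]+1}[k]\le2e$. Hence $(\hat G,e)$ is feasible.

Conversely, let $(Z,\kappa)$ be feasible with $\kappa>0$. The singular values of $H_k(Z)$ beyond index $r[k]$ sum to at most $4r[k]\kappa$. Apply Theorem~\ref{thm:main} to $Z$ with $\gamma=\epsilon\kappa/c_\star$. The result has order at most $r'[k]$ and lies within $(1+\epsilon)\kappa$ of $G$.
\end{pf}

\subsection{Reduction with Finite Preview}

The model in Theorem~\ref{thm:main} may depend on the whole coefficient sequence. With twice as many states, a moving window suffices. Let $G$ be a stable system with $\|G_{kl}\|\le a\lambda^{k-l}$, where $0<\lambda<1$.

\begin{prop}
For $\gamma>0$ and every integer $W\ge1$, there is a stable system $\hat G$ with at most $2d_\gamma[k]$ states at time $k$ and
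\begin{align*}
\|G-\hat G\|\le c_\star\gamma+\frac{5a}{W^2}\sum_{j\ge1}j^2\lambda^j.
\end{align*}
Its matrices at time $k$ use only plant matrices at times within $2W$ of $k$.
\end{prop}

\begin{pf}
We use a standard quadratic partition of unity. For $j\ge0$, let $\chi_j[k]=\cos(\pi(k-jW)/(2W))$ on the window $|k-jW|<W$, and $\chi_j[k]=0$ elsewhere. Then $\sum_j\chi_j^2=1$.

Let $G_j$ be the compression of $G$ to the $j$-th window. Its Hankel singular values do not exceed those of $G$. Let $\hat G_j$ be its approximant from Theorem~\ref{thm:main}, compressed to the same window, and put $\hat G=\sum_j\chi_j\hat G_j\chi_j$. Realize each $\hat G_j$ by the first part of Proposition~\ref{prop:real}. At most two are active at any time, and each state vanishes at the end of its window. This proves the claims on order, stability, and locality.

Since $u\mapsto(\chi_ju)_j$ is an isometry,
\begin{align*}
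\Big\|\sum_j\chi_jG\chi_j-\hat G\Big\|\le c_\star\gamma.
\end{align*}
Block $(k,l)$ of $G-\sum_j\chi_jG\chi_j$ is $G_{kl}$ multiplied by $\frac12\sum_j(\chi_j[k]-\chi_j[l])^2\le5(k-l)^2/W^2$. Summing the norms of the block diagonals completes the proof.
\end{pf}

\subsection{Reduced Order Controller Synthesis for LTV Systems}

Let the plant \eqref{eq:ltv} have bounded coefficients and $D=0$. It may be unstable. Suppose that bounded gains $F[k]$ and $L[k]$ make $A+BF$ and $A-LC$ uniformly exponentially stable. Omitting the time argument of the coefficients, define $G_{\rm ob}:(u,y)\mapsto F\hat x$ by
\begin{align*}
\hat x[k+1]=(A-LC)\hat x[k]+Bu[k]+Ly[k].
\end{align*}
Let $G_{\rm cl}:v\mapsto(u,y)$ be the plant under the feedback $u=Fx+v$. Both are stable systems. Following the factorization approach of \cite{la}, we reduce $G_{\rm ob}$.

\begin{prop}
Let $0<\epsilon<1$. There is an output feedback controller with at most
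\begin{align*}
\sum_i\min\big\{1,\ \epsilon^{-1}c_\star\|G_{\rm cl}\|\,\sigma_i(H_k(G_{\rm ob}))\big\}
\end{align*}
states at time $k$ that makes the closed loop uniformly exponentially stable. The closed-loop map $\hat G_{\rm cl}:v\mapsto(u,y)$ satisfies
\begin{align*}
\|\hat G_{\rm cl}-G_{\rm cl}\|\le\frac{\epsilon}{1-\epsilon}\|G_{\rm cl}\|.
\end{align*}
\end{prop}

\begin{pf}
Apply Theorem~\ref{thm:main} to $G_{\rm ob}$ with $\gamma=\epsilon/(c_\star\|G_{\rm cl}\|)$. The stable system $\hat G_{\rm ob}$ has no feedthrough, so the law $u=\hat G_{\rm ob}(u,y)+v$ is well posed. With $\Delta=\hat G_{\rm ob}-G_{\rm ob}$, we have $\|G_{\rm cl}\Delta\|\le\epsilon$.

For zero initial states, $\hat x=x$, and thus $u=Fx+\Delta(u,y)+v$. Hence $\hat G_{\rm cl}=(I-G_{\rm cl}\Delta)^{-1}G_{\rm cl}$, which gives the performance bound.

Now set $v=0$, start at any time $k_0$ from a closed-loop state $\xi_0$, and extend the signals by zero before $k_0$. Then
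\begin{align*}
(u,y)=G_{\rm cl}\Delta(u,y)+f,
\end{align*}
where $f$ comes from the free responses of $A+BF$, $A-LC$, and $\hat G_{\rm ob}$. In particular, $\|f\|=O(\|\xi_0\|)$ uniformly in $k_0$. By causality, we may truncate this equation to finite horizons, which gives $\|(u,y)\|\le\|f\|/(1-\epsilon)$.

The plant state obeys the same stable equation as $\hat x$, and the controller state is also driven stably by $(u,y)$. The closed-loop trajectory therefore has $\ell^2$ norm $O(\|\xi_0\|)$, uniformly in $k_0$. Applying this bound at each later time shows that the remaining energy decreases geometrically. This is uniform exponential stability.
\end{pf}

The low-rank controller of \cite{to} propagates a full-dimensional estimate and is designed for slow variation. Here the controller state itself is reduced, and no speed limit is imposed. The design does use future coefficients of the plant.

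\section{Conclusion}\label{sec:conclusion}

We proved that $d_\gamma[k]$ states at each time suffice to approximate any stable LTV system with an induced-norm error of order $\gamma$, and that the resulting tail bounds are sharp up to an absolute constant. The theorem gives guarantees for convex relaxation, finite preview, and reduced order control.

The constant $c_\star$ is large, and its best value is unknown. The spacing in Lemma~\ref{lem:decomp} comes from a fixed-point theorem, so we do not claim a polynomial-time construction. A recursive algorithm with a cost comparable to \eqref{eq:npm} that attains the same bound remains to be found.

\end{document}
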